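# On the limits of induced sparsity in higher order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elements of a Hessian matrix that vanish identically induce zero elements in the third derivative. Gundersen and Steihaug used this to bound the cost of a Halley step by that of five Newton steps on a skyline structure. We study how far the principle extends from zero elements to elements that are small in the spectral norm. If the part of the Hessian outside a skyline has Lipschitz constant $\eta$, then

$$\|\text{Tensor outside the induced structure}\|\le 28\,\eta$$

for any number $n$ of unknowns. Three examples mark the limits of this result. For general structures, even without fill-in, the best factor is of order $\sqrt n$. A factor of order $\sqrt n/\log^2n$ remains when the induced elements may be chosen freely. If the derivatives of the Hessian are only assumed to be close to skyline matrices, the loss is at most of order $\log n$, and it can be of order $\log n/\log\log n$ already for a band.

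**Keywords:** induced sparsity, skyline structure, Halley class, tensor norms, lower bounds

**AMS Subject Classification:** 65K05; 65F50; 15A60; 15A69

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be three times continuously differentiable, and let $g$, $H$ and $\mathcal T$ be its first three derivatives at a point. If $H_{ij}$ vanishes at every point, so does $\mathcal T_{ijk}$ for every $k$. Gundersen and Steihaug [1] call the resulting structure of the tensor *induced*. For a Hessian with a skyline structure they show that the induced tensor is about as large as the operation count of an $LDL^T$ factorization. This gives their bound of five Newton steps for one step in the Halley class, for positive definite matrices and without the cost of evaluating derivatives. General structures are treated in [2].

The argument needs exact zeros. A sparsity structure is often obtained instead by dropping weak couplings, as for the truncated Hessians in [3]. One then needs to know whether the tensor elements that disappear with them are also weak. Partially separable approximations of the function itself are derived from decay of the couplings in [4]. Our question concerns the third derivative in the spectral norm, which is the norm that controls the error in a Halley step.

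For a skyline, the logarithmic bound on triangular truncation of Kwapień and Pełczyński [5] can be applied twice, which gives a loss of order $\log^2n$. We show that the loss is bounded by a constant. We also show that this is a special property of skylines, although exact induced sparsity holds for every structure. We are not aware of earlier lower bounds for this problem.

In section 2 we define the error measures and relate them to the Halley class. Section 3 contains the upper bounds for skylines. In section 4 we give upper and lower bounds for general structures. In section 5 we construct a cubic whose Hessian stays close to band matrices on the unit ball, while its tensor is far from every induced tensor.

## 2 The Halley Class with Dropped Elements

A *structure* $S$ is a symmetric set of index pairs containing the diagonal. We call $i$ and $j$ *adjacent* if $(i,j)\in S$. A triple $(i,j,k)$ is *induced* if its indices are pairwise adjacent, and an *induced tensor* is a super-symmetric tensor that vanishes on all other triples. We obtain $H^S$ from $H$ by setting the elements outside $S$ to zero, and $\mathcal T^S$ from $\mathcal T$ by doing the same outside the induced triples.

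Vectors have the Euclidean norm and matrices the spectral norm. For a tensor let

$$\mathcal T(p,u,v)=u^T(p\mathcal T)v=\sum_{i,j,k}\mathcal T_{ijk}p_iu_jv_k,\qquad \|\mathcal T\|=\max_{\|p\|=\|u\|=\|v\|=1}|\mathcal T(p,u,v)|.$$

We write $\mathcal T[p]=\mathcal T(p,p,p)$. By a theorem of Banach [6], $\|\mathcal T\|=\max_{\|p\|=1}|\mathcal T[p]|$ when $\mathcal T$ is super-symmetric.

From now on $\mathcal T$ is super-symmetric. The matrix $(p\mathcal T)$ is the derivative of the Hessian in the direction $p$. Its departure from the structure can be measured in two ways:

$$\eta=\max_{\|p\|=1}\|(p\mathcal T)-(p\mathcal T)^S\|,\qquad \delta=\max_{\|p\|=1}\ \min_{A=A^T=A^S}\|(p\mathcal T)-A\|. \tag{1}$$

The corresponding measures for the tensor are

$$\varepsilon=\|\mathcal T-\mathcal T^S\|,\qquad d=\min_{\mathcal U\text{ induced}}\|\mathcal T-\mathcal U\|. \tag{2}$$

Thus $\eta$ and $\varepsilon$ are the errors of dropping, while $\delta$ and $d$ are the errors of best approximation. Any Lipschitz constant of $\nabla^2f-(\nabla^2f)^S$ is an upper bound on $\eta$. We have $\delta\le\eta$ and $\delta\le d\le\varepsilon$. Induced sparsity says that the four numbers vanish together, and we want to bound (2) in terms of (1).

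In the form derived in [1], a step in the Halley class is $s^{(1)}+s^{(2)}$, where

$$Hs^{(1)}=-g,\qquad \bigl(H+\alpha(s^{(1)}\mathcal T)\bigr)s^{(2)}=-\tfrac12(s^{(1)}\mathcal T)s^{(1)}. \tag{3}$$

The *sparse step* uses $H^S$ and $\mathcal T^S$ in (3). A routine perturbation bound shows the role of $\varepsilon$.

**LEMMA 2.1** *Let $0\le\alpha\le1$, $\|H^{-1}\|\le1$, $\|\mathcal T\|\le1$ and $\|g\|\le1/16$. If $\gamma=\|H-H^S\|\le1/2$ and $\varepsilon\le1$, then the exact and the sparse step are both defined, and they differ by at most $14\gamma\|g\|+16\varepsilon\|g\|^2$.*

*Proof* Move $(H,\mathcal T)$ linearly to $(H^S,\mathcal T^S)$ in unit time, and let $B$ be the second matrix in (3). Along the segment,

$$\|H^{-1}\|\le2,\quad\|\mathcal T\|\le2,\quad\|s^{(1)}\|\le2\|g\|,\quad\|B^{-1}\|\le4,\quad\|s^{(2)}\|\le16\|g\|^2.$$

Differentiating (3) gives $\|\dot s^{(1)}\|\le4\gamma\|g\|$, $\|\dot B\|\le3\gamma/2+\varepsilon/8$ and

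$$B\dot s^{(2)}=-\dot Bs^{(2)}-\tfrac12(s^{(1)}\dot{\mathcal T})s^{(1)}-(s^{(1)}\mathcal T)\dot s^{(1)}.$$

Hence $\|\dot s^{(2)}\|\le(160\gamma+16\varepsilon)\|g\|^2\le10\gamma\|g\|+16\varepsilon\|g\|^2$. Integration gives the result. □

## 3 Skyline Structure

A skyline is given by integers $1\le f_i\le i$. For $j\le i$, the indices $i$ and $j$ are adjacent when $j\ge f_i$. Equivalently, the intervals $[f_i,i]$ and $[f_j,j]$ intersect.

The next proof bisects these intervals according to the mass of the test vector. This device is due to Christ and Kiselev [7].

**THEOREM 3.1** *For every skyline structure and every super-symmetric tensor, $\varepsilon\le28\eta$.*

*Proof* Let $\mathcal D=\mathcal T-\mathcal T^S$. Suppose that one of the following holds.

(a) No index in the support of $u$ is adjacent to an index in the support of $v$.

(b) Every index in the support of $w$ is adjacent to all indices in the supports of $u$ and $v$.

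In either case $\mathcal D(w,u,v)=u^T\bigl((w\mathcal T)-(w\mathcal T)^S\bigr)v$, so

$$|\mathcal D(w,u,v)|\le\eta\|w\|\|u\|\|v\|. \tag{4}$$

Sort the $2n$ endpoints of the intervals $[f_i,i]$, placing left endpoints first in a tie, and replace each by its rank. This gives intervals $[a_i,b_i]$ with the same intersections and with distinct endpoints $1,\dots,2n$.

Fix a unit vector $p$ and put mass $p_i^2$ at each of $a_i$ and $b_i$. For a set $Q$ of consecutive endpoints, let $\nu(Q)$ be its mass. Let $p_Q$ be $p$ restricted to the indices that have an endpoint in $Q$, so that $\|p_Q\|^2\le\nu(Q)$. We prove by induction on $|Q|$ that

$$|\mathcal D[p_Q]|\le13.2\,\eta\,\nu(Q)^{3/2}. \tag{5}$$

This is trivial for the empty set. Otherwise choose $t\in Q$ so that the parts $L$ and $R$ of $Q$ strictly to the left and right of $t$ each have mass at most $\nu(Q)/2$. By reflecting the line if necessary, we may assume that $t$ is a left endpoint.

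Write $p_Q=l+c+r$, where the three parts contain the indices with $b_i<t$, with $a_i<t<b_i$, and with $a_i\ge t$. The indices of $c$ are pairwise adjacent, so $\mathcal D[c]=0$ and

$$\mathcal D[p_Q]=\mathcal D[l+c]+\mathcal D[c+r]+3\mathcal D(l+2c+r,l,r). \tag{6}$$

Condition (a) applies to the last term.

Next write $l+c=p_L+u$. An index of $u$ has an endpoint in $Q$ but none in $L$, and it has $a_i<t$. Therefore $a_i<\min Q$ and $b_i>t$, so its interval contains $L\cup\{t\}$. It is thus adjacent to every index of $l+c$.

Similarly, write $c+r=p_R+v$. An index of $v$ has $a_i\le t$ and $b_i>\max Q$, and is adjacent to every index of $c+r$. Terms with two factors $u$ or two factors $v$ involve only induced triples and vanish. Hence (6) becomes

$$\mathcal D[p_Q]=\mathcal D[p_L]+\mathcal D[p_R]+3\mathcal D(l+2c+r,l,r)+3\mathcal D(u,p_L,p_L)+3\mathcal D(v,p_R,p_R). \tag{7}$$

Condition (b) applies to the last two terms.

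Let $\rho=\|p_Q\|$ and $\sigma=\|l\|^2+\|r\|^2$. Then

$$3\|l+2c+r\|\|l\|\|r\|\le\tfrac32\sigma\sqrt{4\rho^2-3\sigma}\le\frac{8}{3\sqrt3}\rho^3\le1.54\rho^3.$$

Since $\|u\|^2+\|p_L\|^2\le\rho^2$, we also have $3\|u\|\|p_L\|^2\le2\rho^3/\sqrt3\le1.16\rho^3$, and the same holds for $v$ and $p_R$. By (4), (7) and the induction hypothesis,

$$|\mathcal D[p_Q]|\le\bigl(13.2/\sqrt2+3.86\bigr)\eta\,\nu(Q)^{3/2},$$

which proves (5).

Finally, let $Q$ contain all endpoints. Then $p_Q=p$, $u=v=0$ and $\nu(L),\nu(R)\le1$. So (7) gives $|\mathcal D[p]|\le(26.4+1.54)\eta$, and Banach's theorem completes the proof. □

Under the assumptions of Lemma 2.1, the sparse step on a skyline is therefore within $14\gamma\|g\|+448\eta\|g\|^2$ of the exact step, for every $n$.

**COROLLARY 3.2** *For every skyline structure, $d\le\varepsilon\le56\lceil\log_2n\rceil\,\delta$.*

*Proof* We use the dyadic argument for triangular truncation [5]. For a symmetric matrix $B$ we have $B-B^S=Z+Z^T$, where $Z$ keeps the elements $B_{ij}$ with $j<f_i$. Classify these elements by the first binary digit in which $j-1$ and $f_i-1$ differ. Each class consists of submatrices of $B$ with disjoint rows and disjoint columns, and has norm at most $\|B\|$. Thus $\|B-B^S\|\le2\lceil\log_2n\rceil\|B\|$.

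Taking $B=(p\mathcal T)-A$ with the minimizing $A$ in (1) gives $\eta\le2\lceil\log_2n\rceil\delta$. Now apply Theorem 3.1. □

## 4 General Sparsity Structures

We begin with a simple upper bound and then show that it cannot be improved much.

**THEOREM 4.1** *For every structure, $\varepsilon\le3\sqrt n\,\eta$ and $d\le3\sqrt n\,\delta$.*

*Proof* Let $e_i$ be a coordinate vector, let $T_i=(e_i\mathcal T)$, and let $P_i$ be the projection on the indices adjacent to $i$. Any matrix $A$ with structure $S$ satisfies $e_i^TA(I-P_i)=0$, so

$$v^TT_i(I-P_i)u=e_i^T\bigl((v\mathcal T)-A\bigr)(I-P_i)u.$$

Hence $\|T_i(I-P_i)\|\le\delta$. For symmetric matrices $A_i$ with structure $S$ it follows that

$$\|T_i-P_iA_iP_i\|\le2\delta+\|T_i-A_i\|.$$

The tensor with slices $P_iA_iP_i$ vanishes outside the induced triples, and the norm of a tensor is at most $\sqrt n$ times the largest norm of a slice.

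The choice $A_i=T_i^S$ produces $\mathcal T^S$ and gives the first bound. For the second, take $A_i$ nearest to $T_i$ and symmetrize the resulting tensor. This does not increase its distance from $\mathcal T$. □

In both examples below, the variables $x$ are mutually nonadjacent and the other variables form a dense block. An $LDL^T$ factorization with the variables $x$ first then has no fill-in.

### 4.1 *Dropping the elements*

**THEOREM 4.2** *Let $q\ge2$ be a power of two and $n=2q-1$. There are a structure without fill-in and a tensor with $\|\mathcal T\|\le2/\sqrt3$, $\eta\le1$ and $\varepsilon\ge\sqrt{(n-1)/32}$.*

*Proof* Let $h_0,\dots,h_{q-1}$ be the orthonormal rows of a Hadamard matrix, with elements $\pm q^{-1/2}$ and with $h_0$ positive. Let $\mathcal T$ be the third derivative of

$$\phi(x,y)=\frac12\sum_{a=1}^{q-1}x_a(h_a^Ty)^2,\qquad x\in\mathbb R^{q-1},\ y\in\mathbb R^q.$$

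Make $x_a$ adjacent to $y_b$ when element $b$ of $h_a$ is positive. On the unit sphere $|6\phi|\le3\|x\|\|y\|^2\le2/\sqrt3$, which bounds $\|\mathcal T\|$.

For $p=(p_x,p_y)$, the dropped part of $(p\mathcal T)$ consists of an $xy$ block and its transpose. Row $a$ of this block is $\frac12(h_a^Tp_y)(h_a-h_0)^T$. The block therefore has norm at most

$$\frac12\max_a|h_a^Tp_y|+\frac12\Bigl(\sum_a(h_a^Tp_y)^2\Bigr)^{1/2}\le\|p\|,$$

so $\eta\le1$.

The $yy$ block of slice $x_a$ of $\mathcal T^S$ is $\frac14(h_a+h_0)(h_a+h_0)^T$. For $w=(0,h_0)$ we have $(w\mathcal T)=0$, while every $x$ component of $(w\mathcal T^S)w$ equals $1/4$. Hence $\varepsilon\ge\sqrt{q-1}/4$. □

This loss appears in the step itself. Take $f=\frac12(\|x\|^2+\|y\|^2)+\phi$ at the point $tw$. There $g=tw$ and $H=H^S=I$. Newton's method and every exact method in the Halley class reach the local minimizer $0$ in one step. The sparse Chebyshev step ($\alpha=0$) misses it by $t^2\sqrt{q-1}/8$. It moves away from the minimizer as soon as $t>8/\sqrt{q-1}$.

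### 4.2 *The best induced tensor*

One might hope to remove the loss by adjusting the elements that are kept. The next example shows that, in the worst case, this gains at most a factor of order $\log^2n$. The estimate of the random tensors is a standard union bound; see [8] for general results of this kind.

**THEOREM 4.3** *Let $q=2^m\ge16$ and $n=3q$. There are a structure without fill-in and a tensor with $\eta\le\sqrt8\,\ln^2n$ and $d\ge\sqrt{n/48}$.*

*Proof* Use variables $x_a,y_b,z_c$ with $a,b,c\in\mathbb F_2^m$. Choose $\kappa(a,b)\in\{0,1,2\}$ uniformly and independently. Define the structure and the signs $t_{ab}$ by Table 1, and let $\mathcal T$ be the third derivative of $\sum_{a,b}t_{ab}x_ay_bz_{a+b}$.

Table 1. The three choices for a pair $(a,b)$.

| $\kappa(a,b)$ | $x_a$ adjacent to $y_b$ | $x_a$ adjacent to $z_{a+b}$ | $t_{ab}$ |
|---|---|---|---|
| 0 | no | no | $-1$ |
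| 1 | no | yes | $1$ |
| 2 | yes | no | $1$ |

For $i=1,2$ let

$$F_i(x,y,z)=\sum_{\kappa(a,b)\in\{0,i\}}t_{ab}x_ay_bz_{a+b}.$$

The dropped part of $(p\mathcal T)$ consists of the blocks $F_1(\cdot,\cdot,p_z)$ and $F_2(\cdot,p_y,\cdot)$, placed side by side, and their transposes. Hence $\eta\le\max_i\|F_i\|$. The coefficients of each $F_i$ are independent and uniform on $\{-1,0,1\}$.

We use Hoeffding's inequality [9]: a sum of $N$ independent variables in $[-1,1]$ deviates from its mean by at least $\lambda$ in a given direction with probability at most $\exp(-\lambda^2/(2N))$.

Call a unit vector *flat* if its nonzero elements have equal absolute value. Consider three flat vectors whose support sizes, in increasing order, are $k_1\le k_2\le k_3$. Any two of $a$, $b$, $a+b$ determine the third, so at most $k_1k_2$ terms contribute to $F_i$. With $\tau^2=8\ln(2q+1)$, the probability that $|F_i|>\tau$ on these vectors is at most

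$$2\exp(-\tau^2k_3/2)=2(2q+1)^{-4k_3}.$$

There are at most $(2q+1)^{3k_3}$ such triples for a given $k_3$. Summing over $k_3$ and $i$, both forms are bounded by $\tau$ on all flat vectors, except with probability at most $2/q$.

The mean of $\sum t_{ab}$ is $q^2/3$, so $\sum t_{ab}\ge q^2/4$ except with probability at most $\exp(-q^2/288)$. For $q\ge16$ the two probabilities add up to less than one. Fix a choice of $\kappa$ with both properties.

Let a unit vector have absolute values $\xi_1\ge\dots\ge\xi_q$, and put $\xi_{q+1}=0$. It is a combination of flat vectors with coefficients $(\xi_k-\xi_{k+1})\sqrt k$. Their sum is

$$\sum_k\xi_k(\sqrt k-\sqrt{k-1})\le\Bigl(\sum_{k=1}^q\frac1k\Bigr)^{1/2}\le\sqrt{\ln n}.$$

Therefore $\eta\le\tau(\ln n)^{3/2}\le\sqrt8\ln^2n$.

Now let $\mathcal R=\mathcal T-\mathcal U$ with $\mathcal U$ induced. None of the triples $(x_a,y_b,z_{a+b})$ is induced, so $\mathcal R$ equals $t_{ab}$ on them. For a character $\chi$ of $\mathbb F_2^m$, let $\chi_x,\chi_y,\chi_z$ be its vector of values placed in the three blocks. Averaging over all characters gives

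$$q^{3/2}\|\mathcal R\|\ge\frac1q\sum_\chi\mathcal R(\chi_x,\chi_y,\chi_z)=\sum_{a,b}t_{ab}\ge\frac{q^2}4.$$

Thus $d\ge\sqrt q/4=\sqrt{n/48}$. □

## 5 Hessians Close to Band Matrices

We return to skylines and compare the two errors of best approximation. For matrices, best approximation avoids the logarithm of triangular truncation. Arveson's distance formula [10] states that the distance from a square matrix $C$ to the upper triangular matrices is

$$\max_t\bigl\|(C_{rs})_{r>t,\ s\le t}\bigr\|. \tag{8}$$

This suggests that $d$ might be bounded by a constant times $\delta$. Distance formulas are known to fail for more general matrix structures [11]. We show that for induced tensors the failure occurs already for a band, and that Corollary 3.2 is sharp up to a factor of order $\log\log n$.

**THEOREM 5.1** *There is a constant $c>0$ such that, for every sufficiently large $n$, some band structure and some tensor satisfy $\delta\le\pi$ and $d\ge c\log n/\log\log n$.*

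The construction encodes the order of two integers in the intersection of two subspaces. Let $m\ge3$ and $q=2^m$. Let $\mathbb F$ be a finite field with $m^2\le|\mathbb F|<2m^2$, and put $\Omega=\mathbb F^{3m}$. In this section $Q$ ranges over the dyadic intervals of $\{0,\dots,q-1\}$ of length at least two, with lower half $Q^-$ and upper half $Q^+$.

**LEMMA 5.2** *There are nonzero vectors $v_Q\in\Omega$ such that the subspaces*

$$A_j=\operatorname{span}\{v_Q:j\in Q^-\},\qquad B_k=\operatorname{span}\{v_Q:k\in Q^+\}$$

*satisfy $A_j\cap B_k=\{0\}$ whenever $j>k$.*

*Proof* Choose the vectors one at a time so that, for every pair $j,k$, those belonging to intervals containing $j$ or $k$ are linearly independent. Each choice must avoid at most $q^2$ subspaces of dimension at most $2m-1$. This is possible because $q^2|\mathbb F|^{2m-1}<|\mathbb F|^{3m}$.

If $j>k$, no interval has $j\in Q^-$ and $k\in Q^+$. So $A_j$ and $B_k$ are spanned by disjoint parts of an independent set. □

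*Proof of Theorem 5.1* Let $P=|\Omega|$. Take blocks of $P$ variables in the order $z_0,\dots,z_{q-1},x,y_0,\dots,y_{q-1}$, and the band of half bandwidth $(q+1)P$. Number the variables $y$ and the variables $z$ separately from $1$ to $qP$. The only nonadjacent pairs consist of variable $r$ of $y$ and variable $s$ of $z$ with $r>s$.

Index the block $x$ by $\Omega$. Give each coset of $A_j$ its own variable in the block $y_j$, and each coset of $B_k$ its own variable in $z_k$. The remaining variables are unused. Let $\mathcal T$ be the third derivative of

$$\phi(x,y,z)=\sum_{j>k}\frac1{j-k+1}\sum_{\omega\in\Omega}x_\omega\,y_{j,\omega+A_j}\,z_{k,\omega+B_k}. \tag{9}$$

We first bound $\delta$. By Lemma 5.2, the two cosets in a term of (9) determine $\omega$. By the Cauchy–Schwarz inequality, the inner sum is therefore at most $\|x\|\|y_j\|\|z_k\|$ in absolute value.

Let $p$ be a unit vector and let $C$ be the $yz$ block of $(p\mathcal T)$, so that $y^TCz=\phi(p_x,y,z)$. A submatrix in (8) involves only blocks with $j\ge h\ge k$ for some $h$. For $y$ and $z$ supported on its rows and columns,

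$$|y^TCz|\le\sum_{j\ge h\ge k}\frac{\|y_j\|\|z_k\|}{(j-h)+(h-k)+1}\le\pi\|y\|\|z\|,$$

since the Hilbert matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ [12]. By (8), $C$ is within $\pi$ of an upper triangular matrix, which we may take real. Substituting this matrix for $C$ in $(p\mathcal T)$, and its transpose for $C^T$, gives a band matrix. Hence $\delta\le\pi$.

We now bound $d$. Let $\mathcal R=\mathcal T-\mathcal U$ with $\mathcal U$ induced. For $\omega\in\Omega$ let $X(\omega)$, $Y_j(\omega)$ and $Z_k(\omega)$ be the coordinate vectors of $x_\omega$, $y_{j,\omega+A_j}$ and $z_{k,\omega+B_k}$. Put

$$R_{jk}=\frac1P\sum_\omega\mathcal R\bigl(X(\omega),Y_j(\omega),Z_k(\omega)\bigr).$$

The vectors $\sum_jY_j(\omega)$ and $\sum_kZ_k(\omega)$ have norm $\sqrt q$, and $|R_{jj}|\le\|\mathcal R\|$. Thus

$$\Bigl|\sum_{j,k}R_{jk}\Bigr|\le q\|\mathcal R\|,\qquad\Bigl|\sum_jR_{jj}\Bigr|\le q\|\mathcal R\|. \tag{10}$$

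For $j>k$ the triples are not induced, so $R_{jk}=1/(j-k+1)$. Using $\sum_{s=2}^q1/s\ge m/2$,

$$\sum_{j>k}R_{jk}=\sum_{s=2}^q\frac{q-s+1}{s}\ge q\Bigl(\frac m2-1\Bigr). \tag{11}$$

The terms with $j<k$ depend on $\mathcal U$, and we show that they cannot cancel (11). These pairs are partitioned by the sets $Q^-\times Q^+$. For a fixed $Q$, the vectors $\sum_{j\in Q^-}Y_j(\omega)$ and $\sum_{k\in Q^+}Z_k(\omega)$ have norm $\sqrt{|Q|/2}$. Neither changes when a multiple of $v_Q$ is added to $\omega$.

In the sum over $\omega$ we may therefore replace $X(\omega)$ by its mean over the line $\omega+\mathbb Fv_Q$. This mean has norm $|\mathbb F|^{-1/2}\le1/m$. Since $\sum_Q|Q|=mq$,

$$\Bigl|\sum_{j<k}R_{jk}\Bigr|\le\sum_Q\frac{|Q|}{2m}\|\mathcal R\|=\frac q2\|\mathcal R\|. \tag{12}$$

Together, (10)–(12) give $m/2-1\le\frac52\|\mathcal R\|$, so $d\ge(m-2)/5$.

The construction uses $(2q+1)P\le2^{m+2}(2m^2)^{3m}$ variables. Appending unused variables to the band affects neither bound. For a given large $n$, the largest admissible $m$ is therefore at least a constant times $\log n/\log\log n$. □

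The Hessian of the cubic (9) at $p$ is $(p\mathcal T)$. So at every point of the unit ball it is within $\pi$ of a band matrix. Yet every cubic with this band structure has a Hessian that differs from it by at least $c\log n/\log\log n$ somewhere in the ball.

## 6 Conclusions

Table 2 collects the worst-case ratios in the spectral norm. The lower bounds hold for the values of $n$ given in Theorems 4.2, 4.3 and 5.1.

Table 2. Error in the tensor relative to the error in the derivatives of the Hessian.

| Structure | Ratio | Lower bound | Upper bound |
|---|---|---|---|
| Skyline | $\varepsilon/\eta$, $d/\eta$ | | $28$ |
| Skyline | $d/\delta$ | $c\log n/\log\log n$ | $56\lceil\log_2n\rceil$ |
| General | $\varepsilon/\eta$ | $\sqrt{(n-1)/32}$ | $3\sqrt n$ |
| General | $d/\eta$, $d/\delta$ | $\sqrt n/(20\ln^2n)$ | $3\sqrt n$ |

The skyline structure was chosen in [1] because it suits a direct solver. It has a second advantage: if the dropped part of the Hessian varies slowly, then the dropped part of the tensor is small, independently of the number of unknowns. Absence of fill-in does not give this property, and neither does closeness to a band in the sense of $\delta$.

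The examples in Theorems 4.3 and 5.1 are asymptotic and need very large $n$. We have not determined the best constant in Theorem 3.1, or whether the factors $\log\log n$ and $\ln^2n$ in the lower bounds can be removed.
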